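\documentclass[12pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{hypothesis}{Hypothesis}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\ASE}{\mathrm{ASE}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cZ}{\mathcal Z}

\begin{document}
\title{Exponential Search Is Necessary for Model Selection\\ under Correlated Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Penalized subset selection satisfies oracle inequalities under every design, but its search is exponential in the code length of the target model. We prove that this cost cannot be avoided, assuming the randomized gap exponential time hypothesis. Consider $n$ observations, $p$ predictors, an $s$-sparse mean, and any selection rule with running time $p^{cs}$, where $c$ is a small constant. Under an $\ell_1$ bound on the coefficients, the index of resolvability of the selected model cannot improve on the slow rate that greedy selection already attains. Without that bound, the loss cannot fall below a constant multiple of the noise variance, even if the rule returns models of arbitrary size or averages over models. The results hold for every large fixed $s$, and more generally up to $s=(\log p)^c$, whenever $\log p\ll n\le p^{c/s^2}$. In this range, the search size $\exp\{O(n/\lambda)\}$ obtained by Zhang, Liu and Yang for penalty level $\lambda$ is optimal up to the constant in the exponent. The proofs rest on a new inapproximability theorem: time $p^{cs}$ does not suffice to distinguish a matrix in which $s$ columns sum to zero from one in which every $p^{c/s^2}$ columns are linearly independent.
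\end{abstract}

\section{Introduction}\label{sec:intro}
Oracle inequalities for penalized least squares need no assumption on the design. Fast algorithms that attain the same rates do need such assumptions. Under strong predictor dependence, one would therefore like to know how much accuracy a given amount of computation can buy.

\citet{zly} approach this problem through their Descriptive-Complexity Information Criterion (DCIC). At penalty level $\lambda$, their search retains $\exp\{O(n/\lambda)\}$ models, and their risk bound charges $\lambda$ times the code length of the comparison model. This is an upper bound for one procedure. We give a matching lower bound for all selection procedures.

\subsection{Three questions}
\begin{enumerate}[label=\textbf{\arabic*.},leftmargin=2.5em]
\item Greedy selection attains a slow rate in polynomial time, and exhaustive search attains a fast rate. Does an intermediate amount of computation give an intermediate rate?
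\item Hardness results for subset selection restrict the size of the selected model. Does the difficulty remain if a rule may select as many variables as it likes, or average over models?
\item Is the relation $\log(\text{time})\asymp n/\lambda$ a feature of the DCIC search, or of model selection itself?
\end{enumerate}

The three questions share one obstacle. The fast rate for an $s$-sparse mean is of order $\sigma^2s\log p/n$, while a superfluous variable adds only $\sigma^2/n$ to the variance. A rule can therefore afford about $s\log p$ variables at the fast rate, and far more at slower rates. A useful lower bound must exclude approximate solutions whose size is not bounded by any function of $s$. It must also retain a running time of the form $p^{\Omega(s)}$.

\subsection{A computational framework and main results}\label{sub:framework}
Let $X\in\mathbb R^{n\times p}$ be a fixed design, and observe
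\[
y=\mu+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2\mathrm I_n),
\]
with $\sigma$ known. Let $P_S$ be the projection onto the span of the columns indexed by $S$. A \emph{selection rule} is a randomized algorithm that reads $(X,y)$ and returns a set $\widehat S\subseteq[p]$ of any size. Its fit is $\widehat\mu=P_{\widehat S}y$. An \emph{averaging rule} returns a list of sets and nonnegative weights that sum to one. Its fit is $\widehat\mu=\sum_Sw_SP_Sy$. Both the sets and the weights may depend on the data. We use two measures of performance:
\[
\ASE=\frac1n\|\widehat\mu-\mu\|_2^2,
\qquad
\cR(S)=\frac1n\|(\mathrm I_n-P_S)\mu\|_2^2+\frac{\sigma^2|S|\log p}{n}.
\]
The second is the index of resolvability of $S$ under the uniform code \citep{barroncover}.

Running time counts bit operations. The design and $\sigma$ are rational with $p^{O(1)}$ bits, and a rule reads the digits of $y$ on demand. All lower bounds are conditional on the following standard assumption \citep{dinur16,mr17}, which we state in its equivalent bounded-occurrence form.

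\begin{hypothesis}[Randomized Gap-ETH]
There are constants $\theta_0,\gamma\in(0,1)$ and $\Delta\ge3$ with the following property. Consider 3CNF formulas with $m$ clauses in which each variable occurs at most $\Delta$ times. Call a formula \emph{$\gamma$-far} if every assignment violates at least $\gamma m$ clauses. No randomized algorithm with running time $O(2^{\theta_0m})$ distinguishes satisfiable formulas from $\gamma$-far formulas with error probability at most $1/3$.
\end{hypothesis}

Theorem~\ref{thm:slow} answers the first question in the negative: the slow rate remains optimal until the running time reaches $p^{\Omega(s)}$. Theorem~\ref{thm:trivial} answers the second. With unrestricted coefficients, neither large models nor averaging improves on the order of the trivial risk. Corollary~\ref{cor:tradeoff} answers the third by showing that every rule with the DCIC oracle inequality needs time $\exp\{\Omega(n/\lambda)\}$. All three follow from the reduction in Theorem~\ref{thm:reduction}.

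\subsection{A motivating illustration}\label{sub:illustration}
There is a natural way to encode a formula by a matrix. Distribute the clauses among $s$ sites, giving each clause to about $r$ of them. Create one column for each locally satisfying assignment at each site. Let the rows compare two sites on their common variables. A satisfying assignment then yields $s$ columns that sum to zero.

This encoding also has short dependencies that say nothing about the formula. Suppose a site has two variables that can be flipped freely, and no other site sees both. The four resulting columns have alternating sum zero.

We remove such dependencies by coloring the columns at random and keeping one color at each site. Suppose the color has a fraction $\delta$ of the bits of a local assignment. Enumerating all choices of colors is affordable when $r\delta$ is small. The coloring by itself provides only very weak expansion, but Lemma~\ref{lem:lossless} amplifies it to nearly lossless expansion when $\log^2(1/\delta)/r$ is small. Both requirements hold if
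\[
\log^2(1/\delta)\ll r\ll1/\delta .
\]
In this window, every moderately sparse approximate dependency encodes a nearly satisfying assignment.

\subsection{Related literature}
Sparse approximation is NP-hard \citep{natarajan}. For polynomial-time estimators with $s$-sparse output, \citet{zwj14} show that a restricted-eigenvalue factor in the prediction risk is unavoidable. \citet{zwj17} prove a slow-rate lower bound for local minima of coordinate-separable penalized criteria. \citet{fkt} allow the output to exceed the sparsity by a factor $2^{\log^{1-\delta}p}$, and \citet{lmw} relate the required excess to the restricted condition number. These results exclude polynomial time or particular estimators, and they give no bound of the form $p^{\Omega(s)}$. \citet{him} and \citet{gv} obtain bounds of that form when the output has $s$ variables.

The closest result is due to \citet{manurangsi20}. Under Gap-ETH, he proves that time $p^{\Omega(s)}$ is needed to approximate unique set cover and nearest codeword within any constant factor. Constant-factor hardness for the parameterized minimum distance problem is due to \citet{evenset}, and \citet{lll} improve the running-time bounds under ETH. Our gap is $s$ versus $p^{c/s^2}$. For fixed $s$, it exceeds both every function of $s$ and the statistical threshold $s\log p$. We are not aware of an earlier result with a gap of this kind.

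Several ingredients of the reduction are borrowed. Giving random sets of clauses to a few sites and decoding from their agreement follows \citet{dm18} and \citet{manurangsi20}. Random subsampling is used to destroy spurious solutions by \citet{chalermsook}. The passage from lossless expansion to an $\ell_1$ inequality is modeled on \citet{berinde}, and the merging argument in Lemma~\ref{lem:lossless} resembles the analysis of Bor\r{u}vka's algorithm. The new steps are that lemma and its use to decode signed combinations of many columns.

A separate literature concerns estimators with unrestricted output; see \citet{kkmr}, \citet{bdt} and \citet{cms}. Our lower bounds do not apply to all such estimators, as explained in Remark~\ref{rem:scope}.

\subsection{Notation and Organization}
Write $[p]=\{1,\ldots,p\}$, let $x_j$ be column $j$ of $X$, and let $e_1$ be the first coordinate vector. The constants $c_0>0$ (small) and $s_0$ (large) depend only on $\theta_0,\gamma,\Delta$. Problem parameters are functions of $p$ that are computable in time $p^{O(1)}$. We call $(n,s)$ \emph{admissible} if, for all large $p$,
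\begin{equation}\label{eq:admissible}
s_0\le s\le(\log p)^{c_0},\qquad \log p=o(n),\qquad n\le p^{c_0/s^2},\qquad s(2p)\le2s(p).
\end{equation}
Two examples are fixed $s\ge s_0$ with $p$ a sufficiently large power of $n$, and $p\approx\exp(n^\xi)$, $0<\xi<1$, with $s$ a sufficiently small power of $n$.

Section~\ref{sec:risk} states the risk bounds, and Section~\ref{sec:tradeoff} applies them to the DCIC trade-off. Section~\ref{sec:reduction} describes the reduction, and Section~\ref{sec:conclusion} concludes. All proofs are in the appendix.

\section{Risk bounds under a time constraint}\label{sec:risk}

\subsection{Bounded coefficients}
Let $\Theta(s,\Lambda)$ consist of the pairs $(X,\mu)$ with
\[
\max_j\|x_j\|_2^2\le n,\qquad \mu=X\beta,\qquad \|\beta\|_0\le s,\qquad\|\beta\|_1\le\Lambda .
\]
Define the slow rate $\psi_n=\Lambda\sigma\sqrt{\log p/n}$. We assume that
\begin{equation}\label{eq:Lambda}
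\sigma\sqrt{\log p/n}\le\Lambda\le\sigma\sqrt{n/\log p}.
\end{equation}
This says that $\psi_n$ is at most the trivial bounds $\Lambda^2$ and $\sigma^2$.

\begin{theorem}\label{thm:slow}
Assume Gap-ETH, let $(n,s)$ be admissible, and let \eqref{eq:Lambda} hold. There is no selection rule with running time at most $p^{c_0s}$ such that, for all large $p$,
\[
\inf_{(X,\mu)\in\Theta(s,\Lambda)}\Pr\bigl\{\cR(\widehat S)\le c_0\psi_n\bigr\}\ge\frac12 .
\]
\end{theorem}

The matching upper bounds are standard, and we record them for comparison.

\begin{lemma}\label{lem:upper}
Let \eqref{eq:Lambda} hold and $(X,\mu)\in\Theta(s,\Lambda)$. For an absolute constant $C$, each of the following holds with probability at least $1-1/p$.
\begin{enumerate}[label=(\roman*)]
\item The orthogonal greedy algorithm, stopped after $\lceil(\Lambda/\sigma)\sqrt{n/\log p}\,\rceil$ steps, satisfies $\cR(\widehat S)\le C\psi_n$.
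\item The best subset of size $s$ satisfies $\cR(\widehat S)\le C\sigma^2s\log p/n$.
\end{enumerate}
\end{lemma}

\begin{remark}
The two results determine the minimax rate of time-limited selection. It is $\psi_n$ for every time budget between a fixed polynomial and $p^{c_0s}$. Greedy selection attains this rate using only the $\ell_1$ bound. Thus, in the worst case, knowing that the mean is sparse is of no use at any of these budgets. A budget of $p^{s+O(1)}$ gives the fast rate.
\end{remark}

\subsection{Arbitrary model size and model averaging}
The index $\cR$ charges explicitly for model size. The next theorem concerns the realized loss, which contains no such charge. Let $\Theta(s)$ consist of the pairs $(X,\mu)$ with $\mu=X\beta$, $\|\beta\|_0\le s$ and $\|\mu\|_2^2\le n\sigma^2$.

\begin{theorem}\label{thm:trivial}
Assume Gap-ETH and let $(n,s)$ be admissible. There is no selection or averaging rule with running time at most $p^{c_0s}$ such that, for all large $p$,
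\[
\inf_{(X,\mu)\in\Theta(s)}\Pr\bigl\{\ASE\le\sigma^2/20\bigr\}\ge\frac12 .
\]
\end{theorem}

The empty model has $\ASE\le\sigma^2$ on $\Theta(s)$. Hence no rule within this budget is uniformly consistent, although exhaustive search is consistent as soon as $s\log p=o(n)$. The theorem covers stepwise and branch-and-bound searches, least-squares refits after any screening or penalization, and sampled approximations to exponential weighting of least-squares fits.

\begin{remark}\label{rem:scope}
Both theorems concern the cost of finding good models. In the hard instances, $\mu$ is a fixed vector, and the theorems remain true if the rule is told $\mu$. An estimator that need not be built from fitted submodels can do well on these instances. The designs for Theorem~\ref{thm:slow} have bounded columns and coefficients. The designs for Theorem~\ref{thm:trivial} are exponentially ill-conditioned.
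\end{remark}

\section{Optimality of the complexity-guided search}\label{sec:tradeoff}
Take the Kraft-admissible code $C_S=1+|S|\log p$, and let $n\le p$. For $\lambda$ above a constant, Theorem~3.1 of \citet{zly} gives
\begin{equation}\label{eq:oracle}
\E(\ASE)\le K\min_{S\subseteq[p]}\left\{\frac1n\|(\mathrm I_n-P_S)\mu\|_2^2+\frac{\lambda\sigma^2C_S}{n}\right\}
\end{equation}
with a constant $K$. When $\|\mu\|_2^2\le n\sigma^2$, their Theorem~5.2 shows that it suffices to examine $\exp\{O(n/\lambda)\}$ models, with high probability.

\begin{corollary}\label{cor:tradeoff}
Assume Gap-ETH. Suppose that a selection or averaging rule satisfies \eqref{eq:oracle} for every design and every $\mu$ with $\|\mu\|_2^2\le n\sigma^2$.
\begin{enumerate}[label=(\roman*)]
\item Put $s=\lfloor n/(160K\lambda\log p)\rfloor$, and suppose that $(n,s)$ is admissible. Then, for infinitely many $p$, there is an instance in $\Theta(s)$ on which the running time exceeds
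\[
\exp\left\{\frac{c_0}{320K}\cdot\frac n\lambda\right\}
\]
with probability at least $1/4$.
\item If $\log p=o(n)$, $n=p^{o(1)}$ and $\lambda=o(n/\log p)$, then the rule does not run in polynomial time.
\end{enumerate}
\end{corollary}

Part~(i) matches the DCIC search up to the constant in the exponent. Part~(ii) concerns the level $\lambda\asymp n/\log p$, where the polynomial guarantee of \citet{zly} ends. No other selection or averaging rule can lower this level by an unbounded factor.

\section{Hidden sparse dependencies}\label{sec:reduction}

\subsection{The construction}\label{sub:construction}
Fix $\theta\in(0,1)$. For an odd integer $r=2\rho+1\ge5$, put
\[
\delta=\frac{\theta}{48r},\qquad J=\lceil\log_2(2/\delta)\rceil,\qquad \eta=\frac{5J^2}{\rho}.
\]
Choose the smallest such $r$ with $\eta\le\gamma/200$. It exists, and $r=O_\gamma(\log^2(2/\theta))$. Given a formula $\Phi$ with $m$ clauses and an integer $s\ge2$, put
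\[
B=\frac{6rm}{s},\qquad h=\left\lfloor\frac{\theta m}{s}\right\rfloor,\qquad L=2^{\theta m/(8s^3)}.
\]

\paragraph*{Step 1 (Sites and views)}
Give each clause $e$ an independent uniform tuple $T_e\in[s]^r$. Abort if some tuple is given to more than $2m/s^r$ clauses. Site $i\in[s]$ \emph{holds} $e$ if $i$ occurs in $T_e$. Let $V_i$ be the set of variables in the clauses held by $i$, so that $|V_i|\le B$. A \emph{view} at $i$ is an assignment to $V_i$ that satisfies these clauses. Views at different sites are regarded as distinct.

\paragraph*{Step 2 (The matrix)}
The matrix $A$ has one column for each view. It has a row $(\{i,j\},z)$ for each pair of distinct sites and each assignment $z$ to $V_i\cap V_j$. Let $a$ be a view at $i$. For each $j\ne i$, its column has the entry $\operatorname{sign}(j-i)$ in row $(\{i,j\},a|_{V_i\cap V_j})$. Its other entries are zero.

\paragraph*{Step 3 (The random filter)}
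For $U\in[s]^{r-1}$, consider the clauses whose tuple is obtained by inserting $i$ at some position of $U$. Let $W_{i,U}$ be the set of their variables. Then
\begin{equation}\label{eq:blocks}
V_i=\bigcup_UW_{i,U},\qquad |W_{i,U}|\le B/s^{r-1},\qquad W_{i,U}\subseteq V_j\ \text{ for every $j$ in $U$}.
\end{equation}
Call two distinct views at $i$ \emph{close} if they differ on $W_{i,U}$ for at most a fraction $\delta$ of the tuples $U$. Give each view an independent uniform color in $[2^h]$. Discard every view that is close to a view of the same color. A \emph{list} is the set of remaining views with a given site and color. Let $\cZ$ be the family of column sets obtained by choosing one list at each site.

\medskip
The matrix has at most $s^22^B$ rows and columns, and $|\cZ|\le2^{\theta m}$. The matrix and the lists can be computed in time $m^{O(1)}2^{O(B)}$.

\subsection{Completeness and soundness}
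\begin{theorem}\label{thm:reduction}
Suppose that each variable of $\Phi$ occurs at most $\Delta$ times and that $\theta m/s^{r+1}\to\infty$. With probability $1-o(1)$, uniformly in $\Phi$, the following statements hold.
\begin{enumerate}[label=(\roman*)]
\item If $\Phi$ is satisfiable, some $Z\in\cZ$ contains $s$ columns that sum to zero.
\item If $\Phi$ is $\gamma$-far, then for every $Z\in\cZ$ and every real vector $v$ supported on at most $L$ columns of $Z$,
\begin{equation}\label{eq:rip}
\|Av\|_1\ge\frac{\gamma s}{100}\|v\|_1 .
\end{equation}
Moreover, for every nonempty set of at most $L$ columns of $Z$, some row is nonzero in exactly one of these columns.
\end{enumerate}
\end{theorem}

This theorem uses no complexity assumption. Combined with Gap-ETH, it gives the following statement about the spark of a real matrix and the minimum distance of a linear code.

\begin{corollary}\label{cor:spark}
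Assume Gap-ETH, and let $s$ satisfy the first and last conditions in \eqref{eq:admissible}. No randomized algorithm with running time $p^{c_0s}$ distinguishes the following two cases for matrices with entries in $\{0,\pm1\}$ and at most $p$ rows and columns:
\begin{enumerate}[label=(\roman*)]
\item some $s$ columns sum to zero;
\item every set of at most $p^{c_0/s^2}$ columns is linearly independent over every field.
\end{enumerate}
In particular, for any functions $f$ and $g$, neither the spark nor the minimum distance can be approximated within a factor $g(s)$ in time $f(s)p^{o(s)}$, where $s$ is the optimum.
\end{corollary}

\section{Conclusion and Discussion}\label{sec:conclusion}
Under Gap-ETH and in the range \eqref{eq:admissible}, competing with a model of code length $C$ on all designs takes time $\exp\{\Theta(C)\}$. Below that budget, selection attains the slow rate when the coefficients are bounded and only the trivial rate when they are not. The search budget of DCIC therefore has the right order.

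We have not determined the best constant $c_0$. The construction also leaves open the regime in which both $s$ and $p$ are fixed powers of $n$. It compares every pair of sites, which forces the gap to shrink as $s$ grows. A sparser pattern of comparisons might remove this restriction.

\appendix
\section{Proofs of main results}
We begin with three lemmas on the construction. Throughout them, $\theta m/s^{r+1}\to\infty$. For all large $m$, we then have $h\ge\theta m/(2s)$, and so
\begin{equation}\label{eq:budget}
\delta B\le h/4,\qquad s^2\log_2L\le h/4,\qquad s^{r-1}\le h/4 .
\end{equation}

The \emph{owner} $o(e)$ of a clause is the first coordinate of $T_e$. For each variable $x$, fix in advance a clause $e(x)$ containing it. A \emph{link} is a pair $(e,x)$ such that $x$ occurs in $e$ and $e\ne e(x)$. Its \emph{type} is $(o(e),o(e(x)))\in[s]^2$.

\begin{lemma}\label{lem:balance}
With probability $1-o(1)$, the construction does not abort, each site owns at most $2m/s$ clauses, and each type has at most $6m/s^2$ links.
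\end{lemma}
\begin{proof}
By Chernoff's inequality, the construction aborts with probability at most $s^r\exp\{-m/(3s^r)\}=o(1)$. If it does not abort, the bound on owners holds.

There are at most $3m$ links, and each has a uniformly distributed type. A link shares a clause with $O(\Delta)$ other links, and links with no common clause have independent types. The number of links of a given type thus has mean at most $3m/s^2$ and variance $O(\Delta m/s^2)$. Chebyshev's inequality and a union bound give failure probability $O(\Delta s^4/m)=o(1)$.
\end{proof}

From now on, fix tuples that satisfy Lemma~\ref{lem:balance}. Write $V_{ijk}=V_i\cap V_j\cap V_k$. Let $\cA$ be a set of views at site $i$, and let $U=(j_1,k_1,\ldots,j_\rho,k_\rho)\in[s]^{r-1}$. Join two elements of $\cA$ if they agree on $V_{ij_lk_l}$ for some $l\le\rho$. Let $N_U(\cA)$ be the number of connected components of this graph. By \eqref{eq:blocks}, all views in a component agree on $W_{i,U}$. Below, $U$ is uniform.

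\begin{lemma}[Weak expansion]\label{lem:weak}
With probability $1-o(1)$ over the colors, every nonempty subset $\cA$ of a list with $|\cA|\le L$ satisfies
\begin{equation}\label{eq:weak}
\E_UN_U(\cA)>\delta|\cA|,\qquad\text{and}\qquad \Pr\nolimits_U\{N_U(\cA)\ge2\}>\delta\quad\text{if }|\cA|\ge2 .
\end{equation}
Each fixed view is discarded with probability at most $2^{-h/2}$.
\end{lemma}
\begin{proof}
Fix a site $i$ and $t\le L$. We count the ordered $t$-tuples of distinct views that violate the first inequality. First specify, for each $(j,k)$, the partition of $[t]$ given by agreement on $V_{ijk}$. There are at most $t^{ts^2}\le2^{th/4}$ choices, and they determine the components for every $U$. Next specify the common restriction to $W_{i,U}$ for each $U$ and each component. This takes at most
\[
\frac{B}{s^{r-1}}\sum_UN_U(\cA)\le\delta Bt\le th/4
\]
bits, and it determines all $t$ views. Hence there are at most $2^{th/2}$ violating tuples.

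Each such tuple is monochromatic with probability $2^{-h(t-1)}$. A violation requires $t\ge1/\delta\ge4$. The total failure probability is therefore at most
\[
s\sum_{t\ge4}2^{-h(t/2-1)}\le2s2^{-h}=o(1).
\]

Two distinct views in a list are not close. They differ on $W_{i,U}$, and so lie in different components, for more than a fraction $\delta$ of the tuples $U$. This proves the second inequality. Finally, \eqref{eq:budget} shows that a view has at most $2^{s^{r-1}}2^{\delta B}\le2^{h/2}$ close views. Each of them shares its color with probability $2^{-h}$.
\end{proof}

For a set $\cA$ of views at site $i$ and independent uniform $j,k\in[s]$, define
\[
f(\cA)=|\cA|-\E_{j,k}\bigl|\{a|_{V_{ijk}}:a\in\cA\}\bigr| .
\]

\begin{lemma}[Lossless expansion]\label{lem:lossless}
On the event of Lemma~\ref{lem:weak}, every subset $\cA$ of a list with $|\cA|\le L$ satisfies $f(\cA)\le\eta|\cA|$.
\end{lemma}
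\begin{proof}
Fix a nonempty list $\cL$ at site $i$. For $1\le t\le\infty$, put
\[
d(t)=\max\bigl\{f(\cA)/|\cA|:\cA\subseteq\cL,\ 1\le|\cA|\le\min(t,L)\bigr\}.
\]
The function $d$ is nondecreasing and $d(1)=0$. We must show that $d(\infty)\le\eta$.

Let $t<t'$, and suppose that $g=d(t')-d(t)>0$. Let $\cA$ attain $d(t')$, so that $|\cA|>t$. Call $\cC\subset\cA$ \emph{small} if $1\le|\cC|\le t$. For a small set, the definition of $d$ gives
\[
f(\cA)-f(\cC)-f(\cA\setminus\cC)\ge d(t')|\cA|-d(t)|\cC|-d(t')|\cA\setminus\cC|=g|\cC| .
\]
The left side is the expected number of restrictions to $V_{ijk}$ that occur both in $\cC$ and in $\cA\setminus\cC$. That number never exceeds $|\cC|$. Thus, with probability at least $g$, some view in $\cC$ agrees on $V_{ijk}$ with a view in $\cA\setminus\cC$.

Reveal the $\rho$ independent pairs in $U$ one at a time, starting from singleton components. At each step, each small component merges with another component with conditional probability at least $g$. A new small component is either an unmerged old one or a union of at least two old small ones. The number of small components therefore falls by at least half the number that merge. After $\rho$ steps,
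\begin{equation}\label{eq:merge}
\E_U(\text{number of small components})\le|\cA|(1-g/2)^\rho\le|\cA|e^{-g\rho/2}.
\end{equation}

\smallskip\noindent\textbf{Case 1: $t=2^J$ and $t'=\infty$.}
At most $|\cA|/2^J\le\delta|\cA|/2$ components are not small. The first inequality in \eqref{eq:weak} and \eqref{eq:merge} give $\delta<\delta/2+e^{-g\rho/2}$. Hence $g\le2J/\rho$.

\smallskip\noindent\textbf{Case 2: $t=2^l$ and $t'=2t$, where $0\le l<J$.}
Here $2\le|\cA|\le2t$. If there are at least two components, one of them is small. The second inequality in \eqref{eq:weak} and \eqref{eq:merge} give $\delta<2^Je^{-g\rho/2}$. Hence $g\le(4J\log2)/\rho\le3J/\rho$.

\smallskip
Adding these increments yields $d(\infty)\le(3J^2+2J)/\rho\le\eta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:reduction}}
\begin{proof}
A satisfying assignment restricts to one view at each site, and the corresponding $s$ columns sum to zero. With probability at least $1-s2^{-h/2}$, none of them is discarded. Choosing their colors gives a set $Z\in\cZ$ that contains them all. This proves (i).

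For (ii), work on the events of Lemmas~\ref{lem:balance} and~\ref{lem:weak}. Let $\cA\subseteq Z$ with $1\le|\cA|\le L$, and let $\cA_i$ be its part at site $i$. Draw $(a,j,k)$ uniformly from $\cA\times[s]^2$, and let $i$ denote the site of $a$.

\medskip\noindent\textbf{Step 1: Matching views.}
Call $(a,j,k)$ \emph{ambiguous} if another view in $\cA_i$ agrees with $a$ on $V_{ijk}$. Call $(a,j)$ \emph{colliding} if another view in $\cA_i$ agrees with $a$ on $V_i\cap V_j$. A colliding pair is ambiguous for every $k$. A class of $q\ge2$ views with the same restriction contributes $q-1\ge q/2$ to the count defining $f$. Lemma~\ref{lem:lossless} therefore gives
\begin{equation}\label{eq:amb}
\Pr(\text{colliding})\le\Pr(\text{ambiguous})\le2\eta .
\end{equation}

For $j\ne i$, consider the views of $\cA$ that are nonzero in row $(\{i,j\},a|_{V_i\cap V_j})$. Call $(a,j)$ \emph{lonely} if $a$ is the only one. Call it \emph{matched} if there is exactly one other and that view is at site $j$; denote this view by $\phi_j(a)$. We also call $(a,i)$ matched, with $\phi_i(a)=a$. The map $(a,j)\mapsto(\phi_j(a),i)$ is an involution on matched pairs.

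Let $\ell=\Pr(\text{lonely})$. An unmatched pair that is neither lonely nor colliding has a row with one view from site $i$ and at least two from site $j$. There are at most half as many such pairs as colliding pairs. Hence
\[
u:=\Pr(\text{unmatched})\le\ell+3\eta .
\]

\medskip\noindent\textbf{Step 2: Consistency of the matches.}
Call $(j,k)$ \emph{good for $a$} if $b=\phi_j(a)$ and $b'=\phi_k(a)$ are defined and agree on $V_j\cap V_k$. Suppose that $(a,j)$, $(a,k)$ and $(b,k)$ are matched, and that $(b',i,j)$ is not ambiguous. Both $b'$ and $\phi_k(b)$ lie in $\cA_k$ and agree with $a$ on $V_{ijk}$. They are therefore equal, and $(j,k)$ is good for $a$.

The maps $(a,j,k)\mapsto(b,i,k)$ and $(a,j,k)\mapsto(b',i,j)$ are injective where they are defined. A union bound over the four conditions gives
\[
\Pr\{(j,k)\text{ is not good for }a\}\le3u+2\eta\le3\ell+11\eta=:\zeta .
\]
Fix a view $a$ for which at most $\zeta s^2$ pairs are not good.

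\medskip\noindent\textbf{Step 3: Decoding.}
Give each variable $x$ its value in $\phi_{o(e(x))}(a)$, or an arbitrary value if this view is undefined. Suppose that $\phi_{o(e)}(a)$ is defined and that every link $(e,x)$ has a good type. Then the assignment agrees with $\phi_{o(e)}(a)$ on the variables of $e$, and so it satisfies $e$.

If $\phi_j(a)$ is undefined, no pair $(j,k)$ is good. There are thus at most $\zeta s$ such sites. By Lemma~\ref{lem:balance}, the number of violated clauses is at most
\[
\zeta s\cdot\frac{2m}{s}+\zeta s^2\cdot\frac{6m}{s^2}=8\zeta m .
\]
Since $\Phi$ is $\gamma$-far, $3\ell+11\eta\ge\gamma/8$. As $\eta\le\gamma/200$, this implies $\ell\ge\gamma/50$. In particular, some row is nonzero in exactly one column of $\cA$.

\medskip\noindent\textbf{Step 4: The $\ell_1$ inequality.}
For a row $w$, let $q_w(\cA)$ be the number of columns of $\cA$ that are nonzero in $w$. Rows with $q_w=1$ correspond to lonely pairs. Also, $(q_w-2)_+$ is at most the number of colliding pairs in row $w$. By Step~3 and \eqref{eq:amb},
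\begin{equation}\label{eq:level}
\sum_w\Bigl[\mathbf 1\{q_w(\cA)=1\}-(q_w(\cA)-2)_+\Bigr]\ge(\ell-2\eta)s|\cA|\ge\frac{\gamma s}{100}|\cA| .
\end{equation}
Apply \eqref{eq:level} to $\cA=\{a:|v_a|>t\}$ and integrate over $t>0$. The right side becomes $\gamma s\|v\|_1/100$. Let $v_{(1)}\ge v_{(2)}\ge\cdots$ be the values $|v_a|$ for the columns that are nonzero in row $w$, padded with zeros. The term for $w$ integrates to
\[
v_{(1)}-v_{(2)}-\sum_{l\ge3}v_{(l)}\le|(Av)_w| .
\]
This proves \eqref{eq:rip}.
\end{proof}

\subsection{Choice of parameters and proof of Corollary~\ref{cor:spark}}\label{app:parameters}
The following choices are common to all the lower bounds. Take $\theta=\theta_0/4$, so that $r$ is a constant. Given $m$, let $p$ be the smallest power of two with $s(p)\log_2p\ge7rm$. Since $s(p)\le2s(p/2)$,
\begin{equation}\label{eq:ps}
7rm\le s\log_2p\le28rm .
\end{equation}
Let $c_0\le\theta/(224r)$. Then $s^r\le\sqrt{\log p}$, so $m/s^{r+1}\to\infty$ and Theorem~\ref{thm:reduction} applies. For large $m$,
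\[
s^22^B\le2^{7rm/s}\le p,\qquad L\ge p^{\theta/(224rs^2)}\ge p^{c_0/s^2}.
\]
In particular, $L\ge n$ when $(n,s)$ is admissible.

Each test below spends time $p^{O(1+c_0s)}$ on each $Z\in\cZ$. By \eqref{eq:ps}, its total running time is at most
\begin{equation}\label{eq:time}
2^{\theta m+O(rm/s_0+c_0rm)}\le2^{\theta_0m/2},
\end{equation}
provided that $s_0$ is large and $c_0$ is small. The values of the problem parameters are computed only once. We fix the polynomial bound on the time needed to compute them before choosing $s_0$.

\begin{proof}[Proof of Corollary~\ref{cor:spark}]
Run the supposed algorithm on the submatrix indexed by each $Z\in\cZ$, taking a majority over $O(m)$ repetitions. Accept if case (i) is reported for some $Z$. If $\Phi$ is satisfiable, some submatrix is in case (i). If $\Phi$ is $\gamma$-far, every submatrix is in case (ii), because a row that meets exactly one column of a set excludes a dependency with that support over any field. Together with \eqref{eq:time}, this contradicts Gap-ETH. The last assertion follows by fixing a large $s$ and letting $p\to\infty$.
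\end{proof}

In the next two proofs, we build a design $X$ from $A$ and pad it with zero columns until it has $p$ columns. We write $X^Z$ for the design in which all columns outside $Z$ are set to zero. The mean $\mu$ is explicit and does not depend on $Z$. The test can therefore draw a single response $y=\mu+\varepsilon$ and run the rule on $(X^Z,y)$ for every $Z$. The digits of $y$ that the rule can read are sampled with polynomial overhead and total variation error $o(1)$.

It suffices to accept satisfiable formulas with probability at least $1/2-o(1)$ and $\gamma$-far formulas with probability $o(1)$. Two independent repetitions then contradict Gap-ETH.

\subsection{Proof of Theorem~\ref{thm:slow}}
\begin{proof}
Put $t=(\Lambda/\sigma)\sqrt{n/\log p}$ and $\kappa=\gamma/100$. Then
\[
1\le t\le n/\log p,\qquad \psi_n=\Lambda^2/t=t\sigma^2\log p/n .
\]
Let $G$ have $n-1$ rows and independent uniform entries $\pm(n-1)^{-1/2}$. On any fixed subspace of dimension $q$, the inequalities
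\begin{equation}\label{eq:embed}
\tfrac12\|z\|_2\le\|Gz\|_2\le\tfrac32\|z\|_2
\end{equation}
hold for all $z$, except with probability $2\cdot24^qe^{-c(n-1)}$, where $c>0$ is absolute \citep[Lemma~5.1 and its proof]{bddw}. Choose a sufficiently small constant $c_1\le\kappa^2/16$. Since $t\log p\le n$ and $\log p=o(n)$, a union bound shows that, with probability $1-o(1)$, \eqref{eq:embed} holds on the span of every set of at most $\max(1,c_1t)$ columns of $A$.

Define
\[
X=\frac{\sqrt n}{2}\begin{pmatrix}t^{-1/2}\,\mathbf 1^\top\\[2pt] s^{-1/2}\,GA\end{pmatrix},
\qquad
\mu=\frac{\sqrt n\,\Lambda}{2\sqrt t}\,e_1 .
\]
The two scale factors and $\Lambda$ may be replaced by nearby rationals, as the inequalities below have slack. Each column of $A$ has squared norm $s-1$. Hence $\|x_j\|_2^2\le13n/16$. Also, $\|\mu\|_2^2/n=\psi_n/4$.

The test accepts if, for some $Z$, the rule returns a set with $\cR(\widehat S)\le c_0\psi_n$ under $(X^Z,\mu)$. It can check this because it knows $\mu$.

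\medskip\noindent\textbf{Case 1: $\Phi$ is satisfiable.}
Take $Z$ and the $s$ columns from Theorem~\ref{thm:reduction}(i). Let $\beta$ equal $\Lambda/s$ on these columns and zero elsewhere. Then $A\beta=0$ and $X^Z\beta=\mu$, so $(X^Z,\mu)\in\Theta(s,\Lambda)$. The test accepts with probability at least $1/2-o(1)$.

\medskip\noindent\textbf{Case 2: $\Phi$ is $\gamma$-far.}
Fix any $Z$ and $S$. If $|S|>c_1t$, then $\cR(S)>c_1\psi_n$. Otherwise, let $v$ be supported on $S\cap Z$. The vector $Av$ has at most $c_1ts$ nonzero entries, and $c_1t\le L$. By \eqref{eq:rip} and \eqref{eq:embed},
\[
\frac{\|GAv\|_2}{\sqrt s}\ge\frac{\|Av\|_1}{2s\sqrt{c_1t}}\ge\frac{\kappa\|v\|_1}{2\sqrt{c_1t}}\ge\frac{2\,|\mathbf 1^\top v|}{\sqrt t}.
\]
Thus the first coordinate carries at most one fifth of the squared norm of $X^Zv$. It follows that $\|P_S\mu\|_2^2\le\|\mu\|_2^2/5$ and $\cR(S)\ge\psi_n/5$. If $c_0\le c_1/2$, no set passes the test. The test therefore accepts with probability $o(1)$.
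\end{proof}

\subsection{Proof of Theorem~\ref{thm:trivial}}
\begin{proof}
A selection rule is a special averaging rule, so we consider only the latter. Let $G$ have $n-1$ rows and independent entries uniform on $\{1,\ldots,p^{2n}\}$. Take any $q\le n-1$ linearly independent columns of $A$. The leading $q\times q$ minor of their image under $G$ is a nonzero polynomial of degree $q$ in the entries of $G$. By the Schwartz--Zippel lemma and a union bound, all these minors are nonzero with probability at least $1-np^{-n}$.

Put $D=nsp^{2n}$. Each such image is an integer matrix with operator norm at most $D$ and Gram determinant at least one. Its smallest singular value is therefore at least $D^{-n}$. Define
\[
X=\begin{pmatrix}n^{-2}D^{-n}\,\mathbf 1^\top\\ GA\end{pmatrix},\qquad \mu=\sigma\lfloor\sqrt n\rfloor e_1 .
\]
The test accepts if, for some $Z$, the returned fit has $\ASE\le\sigma^2/18$.

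\medskip\noindent\textbf{Case 1: $\Phi$ is satisfiable.}
For some $Z$, there are $s$ columns of $X^Z$ whose sum is a nonzero multiple of $e_1$. Hence $(X^Z,\mu)\in\Theta(s)$, and the test accepts with probability at least $1/2-o(1)$.

\medskip\noindent\textbf{Case 2: $\Phi$ is $\gamma$-far.}
Fix any $Z$ and any $S$ with $P_S\ne\mathrm I_n$. The range of $P_S$ is spanned by at most $n-1\le L$ columns from $Z$. By Theorem~\ref{thm:reduction}(ii), the corresponding columns of $A$ are independent. For $v$ supported on them,
\[
|(X^Zv)_1|\le n^{-3/2}D^{-n}\|v\|_2\le\|X^Zv\|_2/n .
\]
Hence $|(P_Sy)_1|\le\|y\|_2/n$. Let $w$ be the total weight of the models with $P_S=\mathrm I_n$. Every possible fit then has the form
\[
\widehat\mu=wy+(1-w)\nu,\qquad \|\nu\|_2\le\|y\|_2,\qquad|\nu_1|\le\|y\|_2/n .
\]
With probability $1-o(1)$, we have $\|\varepsilon\|_2^2=(1+o(1))n\sigma^2$ and $\varepsilon_1=o(\sigma\sqrt n)$. On this event, $\|y\|_2^2=(2+o(1))n\sigma^2$ and $\|\nu-\mu\|_2^2\le(3+o(1))n\sigma^2\le4n\sigma^2$.

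Now $\widehat\mu-\mu=w\varepsilon+(1-w)(\nu-\mu)$. Considering its first coordinate, and then using the triangle inequality, we obtain
\[
\frac{\|\widehat\mu-\mu\|_2}{\sigma\sqrt n}\ge\max\{1-w,\ w-2(1-w)\}-o(1)\ge\frac14-o(1).
\]
This holds simultaneously for all $Z$ and all outputs. Thus $\ASE\ge(1/16-o(1))\sigma^2$, and the test accepts with probability $o(1)$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:tradeoff}}
\begin{proof}
Let $1\le s\le n/(160K\lambda\log p)$. On $\Theta(s)$, inequality \eqref{eq:oracle} gives
\[
\E(\ASE)\le2K\lambda\sigma^2s\log p/n\le\sigma^2/80 .
\]
By Markov's inequality, $\ASE\le\sigma^2/20$ with probability at least $3/4$. Suppose that, for all large $p$, the rule halts within time $p^{c_0s}$ with probability at least $3/4$ on every instance in $\Theta(s)$. Stopping it at that time gives a rule that contradicts Theorem~\ref{thm:trivial} whenever $(n,s)$ is admissible.

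In (i), we have $s\log p\ge n/(320K\lambda)$, which gives the stated bound. In (ii), every fixed $s\ge s_0$ is admissible and eventually satisfies $s\le n/(160K\lambda\log p)$. The running time is therefore not bounded by $p^{c_0s}$ for any fixed $s$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:upper}}
\begin{proof}
Suppose that $|\widehat S|\le q$ and $\|y-\widehat\mu\|_2^2\le\|\varepsilon\|_2^2+\Xi$. Then
\[
\|\widehat\mu-\mu\|_2^2\le2\langle\varepsilon,\widehat\mu-\mu\rangle+\Xi .
\]
The vector $\widehat\mu-\mu$ lies in one of at most $p^q$ fixed subspaces of dimension at most $q+1$. A chi-squared tail bound and a union bound give $\|\widehat\mu-\mu\|_2^2\le C'\sigma^2q\log p+2\Xi$ with probability at least $1-1/p$. Since $\|(\mathrm I_n-P_{\widehat S})\mu\|_2\le\|\widehat\mu-\mu\|_2$,
\[
n\cR(\widehat S)\le(C'+1)\sigma^2q\log p+2\Xi .
\]
For the best subset, take $q=s$ and $\Xi=0$. After $q$ steps of the orthogonal greedy algorithm, Theorem~2.3 of \citet{bcdd} gives $\|y-\widehat\mu\|_2^2\le\|y-\mu\|_2^2+4n\Lambda^2/q$. The stated choice of $q$ completes the proof.
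\end{proof}

\end{document}
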